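# The spherical variogram is an indicator variogram in the plane for every sill up to 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical variogram is routinely fitted to indicator data, although it has remained open whether a planar random set can have this variogram. This paper proves that the spherical variogram with sill $c$ is an indicator variogram in $\mathbb R^2$ if, and only if, $0\le c\le 1/4$. The value $1/4$ is attained by a stationary and isotropic, but non-ergodic, random set with area fraction $1/2$. A Pólya-type criterion for planar indicator covariances follows. The proof establishes all the corner-positive inequalities at once and ends with finitely many explicit evaluations, which are tabulated.

## 1. Introduction

### 1.1. The Spherical Model

The spherical correlation function with unit range is
$$\operatorname{sph}(r)=\left(1-\tfrac32r+\tfrac12r^3\right)\mathsf 1_{r\le1},\qquad r\ge0 .$$
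It is positive semidefinite in dimensions up to three. This does not ensure that $c\,(1-\operatorname{sph})$ is an *indicator variogram*, that is, the variogram of a $\{0,1\}$-valued random field with constant mean.

### 1.2. The Realizability Problem in the Plane

Emery, Lantuéjoul, Mery and Maleki [1] characterize indicator variograms and exhibit many valid families. In their Section 5.2, they simulate a planar indicator with mean $1/2$ and a spherical target variogram. They observe a poor fit, and state that the realizability of this model in $\mathbb R^2$ is unknown. Their Example 9 yields it only with a nugget effect equal to half of the total sill.

Earlier, Emery [2] examined the spherical model within particular families of random fields, notably mosaics. Lachièze-Rey [3] reported validity for a sufficiently small multiplicative constant, for which he estimated upper bounds from necessary conditions. That work, which is cited in [1], does not determine the largest sill. On the line, the model is valid because it is concave [4].

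### 1.3. Aims and Scope

This paper determines all the admissible sills in the plane, with no nugget effect. As in [1], ergodicity is not required. Section 2 recalls two classical tools, Section 3 states the results, and Section 4 gives examples. A discussion and conclusions follow in Sections 5 and 6. The proofs are in Appendices A to C.

## 2. Review of Known Results

### 2.1. Corner-positive Inequalities

A matrix $[\lambda_{k\ell}]$ is *corner-positive* if $\sum\lambda_{k\ell}\varepsilon_k\varepsilon_\ell\ge0$ for every choice of signs $\varepsilon_k=\pm1$.

**Proposition 1** (McMillan [5], Masry [6]; see also [7]). *Let $C$ be an even function on $\mathbb R$ with $C(0)=1$. There is a $\{-1,1\}$-valued random field $Y$ with $\mathbb E\{Y(x)Y(y)\}=C(x-y)$ if, and only if,*
$$\sum_{k,\ell}\lambda_{k\ell}\,C(x_k-x_\ell)\ge0$$
*for every finite set of points and every corner-positive matrix.*

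### 2.2. Turning Bands

**Proposition 2** (Matheron [8], Brooker [9]). *One has $\operatorname{sph}(r)=\frac2\pi\int_0^{\pi/2}C_1(r\sin\theta)\,\mathrm d\theta$, where $C_1$ is the even function given by*
$$C_1(r)=\begin{cases}1-\frac{3\pi}4r+\frac{3\pi}8r^3,&0\le r\le1,\\[2pt] 1-\frac34r\left[(2-r^2)\arcsin\frac1r+\sqrt{r^2-1}\right],&r\ge1.\end{cases}$$

## 3. Main Results

**Theorem 1.** *The function $C_1$ is the covariance of a stationary, zero-mean, $\{-1,1\}$-valued random field on $\mathbb R$ with finitely many sign changes in every bounded interval.*

**Theorem 2.** *Let $a>0$. The mapping*
$$g(x,y)=c\,\bigl[1-\operatorname{sph}(|x-y|/a)\bigr],\qquad x,y\in\mathbb R^2,$$
*is an indicator variogram if, and only if, $0\le c\le\frac14$. For $c=\frac14$, it is realized by a stationary isotropic random closed set with area fraction $\frac12$, made of parallel strips with a random direction.*

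**Corollary 1.** *Let $\varphi$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $\varphi(0)=1$ and $\varphi(\infty)=0$. If $t\mapsto-\varphi'(\sqrt t)$ is convex, then $\frac14\varphi(|x-y|)$ is the covariance of a stationary isotropic indicator random field in $\mathbb R^2$ with mean $\frac12$.*

The functions in Corollary 1 are the scale mixtures of spherical models [10].

## 4. Examples of Indicator Variograms

**Example 1** (Finite ranges). Corollary 1 applies to the pentaspherical model, for which $-\varphi'(\sqrt t)=\frac{15}8(1-t)_+^2$, and to $(1-r)_+^\beta$ with $\beta\ge2$. The completely monotone covariances of [1, Example 3] cannot have a finite range.

**Example 2** (Nested models). In the plane, a sum of a nugget effect and of spherical structures, each with its own geometric anisotropy, is an indicator variogram when its total sill is at most $\frac14$. To realize it, select each structure with probability four times its sill and use a field with sill $\frac14$ for that structure. With the remaining probability, use a constant field.

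## 5. Discussion

### 5.1. Consequences for Simulation

The spherical target in [1, Figure 2] is a valid model. Its poor reproduction therefore cannot be attributed to an inconsistent variogram.

### 5.2. Limits of the Result

The random set of Theorem 2 is not ergodic, since each realization has a single direction. Its existence is obtained by duality, which does not supply a simulation algorithm. Nothing is claimed in $\mathbb R^3$.

## 6. Conclusions

In the plane, the only restriction on a spherical indicator variogram is the elementary bound $c\le1/4$. In particular, the nugget effect required by the construction in [1] can be removed entirely. Whether an ergodic random set attains the sill $1/4$ remains open.

## Appendix A. The Dual Problem

### A.1. Reduction to One Inequality

The function $C_1$ is continuously differentiable on $(0,\infty)$. One has $\frac2{3\pi}C_1''(r)=\frac32r$ on $(0,1)$ and $\frac2{3\pi}C_1''=-d$ on $(1,\infty)$, where
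$$d(r)=\frac1\pi\left[\frac{3r^2-1}{r\sqrt{r^2-1}}-3r\arcsin\frac1r\right]=\frac2\pi\sum_{j\ge0}\binom{2j}{j}\frac{2j+1}{4^j(2j+5)}\,r^{-4-2j}.$$
The series shows that $d$ is positive and convex, that $r^4d(r)$ decreases, and that $\int_1^\infty r^2d(r)\,\mathrm dr=\frac38$.

Fix points $x_k$ and a corner-positive matrix, and put
$$\psi_0(r)=\sum_{k,\ell}\lambda_{k\ell}\,(r-|x_k-x_\ell|)_+ .$$
Since $C_1(h)=\int_0^\infty(r-|h|)_+C_1''(r)\,\mathrm dr$, the inequality in Proposition 1 reads $I(\psi_0)\ge0$, where
$$I(\psi)=\int_0^1\tfrac32r\,\psi(r)\,\mathrm dr-\int_1^\infty d(r)\psi(r)\,\mathrm dr .$$
Note that $I$ vanishes on the function $r^2$.

Call *pattern* a finite family of $\{-1,0,1\}$-valued step functions $f_i$, each with zero integral, whose supports partition a bounded interval. If $f$ has jumps $c_p$ at points $z_1<z_2<\cdots$, write
$$D_f\psi=\sum_{p<p'}c_pc_{p'}\,\psi(z_{p'}-z_p).$$

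**Lemma 1.** *For every pattern and every real $\kappa$, the function $\psi(r)=\psi_0(r)-\kappa r^2$ satisfies $\sum_iD_{f_i}\psi\le0$.*

*Proof.* Tile the line with copies of the interval, whose length is $L$. Multiply each copy of each $f_i$ by an independent fair sign, add them up, and apply a uniform shift. The resulting $\{-1,1\}$-valued field has covariance $L^{-1}\sum_i\int f_i(t)f_i(t+h)\,\mathrm dt$. Moreover,
$$\int f(t)f(t+h)\,\mathrm dt=-\sum_{p<p'}c_pc_{p'}(z_{p'}-z_p-|h|)_+ .$$
Corner-positivity therefore gives the claim for $\psi_0$. Finally, $D_f(r^2)=-(\int f)^2=0$. ∎

### A.2. Inequalities Given by Patterns

**Lemma 2.** *The functions $\psi$ of Lemma 1 satisfy the following inequalities.*

1. *For $t>0$ and integers $k\ge1$,*
$$\psi((k+1)t)+\psi((k-1)t)-2\psi(kt)-2\psi(t)\le0,\tag{1}$$
$$\psi(kt)\le k^2\psi(t).\tag{2}$$
2. *If $J\subset(0,\infty)$ is an interval with midpoint $a/n$, for an integer $n\ge2$, then*
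$$\int_J[\psi(a+t)+\psi(a-t)-2\psi(a)-2\psi(t)]\,\mathrm dt\le0.\tag{3}$$
3. *For $0<s<x/2$,*
$$\psi(x)+2\psi(2s)\le2\psi(x/2+s)+2\psi(x/2-s)+4\psi(s).\tag{4}$$
4. *For $t>0$,*
$$2\psi(9t)+6\psi(11t)+\psi(20t)-2\psi(4t)-6\psi(5t)-4\psi(6t)-2\psi(15t)-2\psi(16t)\le0.\tag{5}$$
5. *For $0<u,v<b$, one has $K(b,u,v)+K(b,v,u)\le0$, where*
$$\begin{aligned}K(b,u,v)={}&\psi(b+u+v)-\psi(b+u)-\psi(b)-\psi(b-v)-\tfrac12\psi(u+v)\\&+\tfrac12\bigl[\psi(2b-v)+\psi(2b+u-v)-\psi(2b+u)\bigr].\end{aligned}\tag{6}$$

*Proof.* Split $[0,a]$ into intervals $J_i$ of lengths $t_i$, and take $f_i=\mathsf 1_{J_i}-\mathsf 1_{J_i+a}$. Lemma 1 gives
$$\sum_i[\psi(a+t_i)+\psi(a-t_i)-2\psi(a)-2\psi(t_i)]\le0 .$$
Equal lengths give (1), and summing (1) twice gives (2).

For (3), take $n$ lengths that are each uniform on $J$ and have a constant sum, as in [11]. They are obtained by rescaling pairs $(V,1-V)$ and, for odd $n$, one triple $(V,\{V+\frac12\},\{-2V\})$. Here $V$ is uniform on $(0,1)$ and braces denote fractional parts.

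The other inequalities come from the following patterns.

| | Consecutive lengths | Values of the functions |
|---|---|---|
| (4) | $x/2-s,\ s,\ s,\ x/2-s$ | $(+,0,0,-)$ and $(0,+,-,0)$ |
| (5) | $4t,\ 5t,\ 6t,\ 5t$ | $(+,-,+,-)$ |
| (6) | $b-v,\ b,\ u,\ v,\ b,\ b-u$ | $(+,-,0,+,0,0)$ and $(0,0,+,0,-,+)$ |

∎

From now on, take $\kappa=\min_{[1,2]}\psi_0(r)/r^2$, attained at a point $\zeta\in[1,2]$. Then $I(\psi)=I(\psi_0)$, and (2) gives
$$\psi\ge0\ \text{ on }(0,2],\qquad\psi(j\zeta)\le0\ \text{ for } j=1,2,\dots\tag{7}$$

## Appendix B. Two Estimates

### B.1. Large Distances

Put $\tau=\min(d,0.003)$ on $[2,\infty)$, and define $\nu$ on $(0,2]$ as follows.

| $r$ | $(0,0.1]$ | $(0.1,\frac12]$ | $(\frac12,1]$ | $(1,\frac43]$ | $(\frac43,2]$ |
|---|---|---|---|---|---|
| $\nu(r)$ | $\min(\frac34r,\,0.015)$ | $0.025$ | $0.015$ | $0.011$ | $0.034\,r^{-4}$ |

**Lemma 3.** *One has $\int_2^\infty\tau\psi\le\int_0^2\nu\psi$.*

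*Proof.* The idea is to reflect repeatedly about the multiples of $\zeta$. Small neighborhoods of these multiples are treated separately, so that $\nu$ vanishes at the origin.

The series for $d$ gives $\tau(r)\le0.15r^{-4}$ for $r\ge2$, $\tau(r)\le0.137r^{-4}$ for $r\ge4$, and $\tau(3)<0.0018$. Set
$$\eta_j=\frac{0.08}{\max(j,2)^2},\qquad B=\bigcup_{j\ge1}[j\zeta-1.1\eta_j,\ j\zeta+1.1\eta_j].$$
Let $\chi=\min(\psi,0)$ on $(0,2]\cup B$, and $\chi=\psi$ elsewhere. By (7), $\chi=0$ on $(0,2]$.

*Step 1: one reflection.* For $j\ge1$ and $0\le T\le\zeta$,
$$\int_{j\zeta-T}^{j\zeta+T}\chi\le2\int_0^T\psi(t)\,\mathsf 1_{t>\eta_j}\,\mathrm dt.\tag{8}$$
To prove this, write $a=j\zeta$ and $\eta=\eta_j$. One may assume $T\le a-\eta$. This is automatic for $j\ge2$, and for $j=1$ it only discards intervals on which $\chi\le0$.

Suppose $T>1.1\eta$, and let $n\ge2$ be the least integer with $a/n<T$. Then $2a/n\ge T+\eta$. Indeed, the contrary would force $n\ge3$, and $T\le a/(n-1)$ would give $T<\eta n/(n-2)\le3\eta$. It would follow that $n>a/(2\eta)\ge25$, and hence that $T<1.1\eta$.

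Thus $T'=2a/n-T$ lies in $[\eta,T)$. Apply (3) to $[T',T]$, using $\chi\le\psi$ and $\psi(a)\le0$, and repeat with $T'$ in place of $T$. The integer $n$ increases strictly and stays below $a/\eta$, so the process ends with $T\le1.1\eta$. The remaining interval around $a$ lies in $B$, where $\chi\le0$. This proves (8).

*Step 2: successive reflections.* Let $y_0=y>2$, with $y\notin\zeta\mathbb Z$. As long as $y_i>2$, write $y_i=j_i\zeta+T_i$ with $0<T_i<\zeta$, and put $y_{i+1}=j_i\zeta-T_i$. By (8),
$$\int_2^y\chi\le2\int_0^2N(t,y)\psi(t)\,\mathrm dt,\qquad N(t,y)=\#\{i:\eta_{j_i}<t<T_i\}.$$
Integration against $-\tau'(y)\,\mathrm dy$ gives $\int_2^\infty\tau\chi\le\int_0^2\nu_1\psi$, where $\nu_1(t)=-2\int_2^\infty N(t,y)\tau'(y)\,\mathrm dy$.

Two consecutive steps decrease $y_i$ by $2\zeta\ge2$. Each step counted in $N(t,y)$ starts above $\max(2,2t)$ and decreases $y_i$ by more than $2t$. Hence
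$$\nu_1(t)\le\begin{cases}4\sum_{k\ge1}\tau(2k)\le0.0149,&t>0,\\ 2\sum_{k\ge2}\tau(k)\le0.01165,&t\ge\frac12,\\ 2\sum_{k\ge1}\tau(2kt)\le2\tau(2t)+0.00141\,t^{-4},&t\ge1.\end{cases}$$
For $t\le0.02$, let $j\ge3$ be the least integer with $\eta_j<t$. The indices $j_i$ are distinct and less than $y$, so
$$\nu_1(t)\le2\sum_{k\ge j}\tau(k)\le0.06/j^2\le\tfrac34t .$$

*Step 3: the set $B$.* One has $\int_{B\cap(2,\infty)}r^2\tau(r)\,\mathrm dr\le0.0015$, by the following bounds.

- If $\zeta\le1.978$, the intervals $j=1,2$ contribute at most $0.044\times0.0213<0.00094$, since $r^2\tau(r)\le0.0213$.
- If $\zeta>1.978$, they contribute at most $0.00027+0.00043$.
- The other intervals contribute at most $\sum_{j\ge3}0.0264\,j^{-2}(j-0.01)^{-2}<0.00053$.

Every $r>2$ is an integer multiple of some $x\in[\frac32,3]$. Use (2), then average (4) over $s\in[0.1,0.5]$. In view of (7), this gives
$$\frac{\psi(r)}{r^2}\le\frac{\psi(x)}{x^2}\le\int_0^2\nu_2\psi,\qquad \nu_2(t)=\frac{10\cdot\mathsf 1_{0.1<t<0.5}+5\cdot\mathsf 1_{t>1/4}}{\max(\frac32,\,2t-1)^2}.$$
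Therefore $\int_2^\infty\tau(\psi-\chi)\le0.0015\int_0^2\nu_2\psi$. The bounds above give $\nu_1+0.0015\,\nu_2\le\nu$. ∎

### B.2. The Singularity at the Range

Define
$$P(y)=(\tfrac12-y)(86.5-144y+270y^2+1220y^3),\qquad\omega(\xi)=\frac{P(\sqrt\xi)}{2\sqrt\xi},\quad0<\xi<\tfrac14 .$$
The function $\omega$ is positive and decreasing, with total mass $\omega_0=11.125$. Put $\alpha=\frac12-\xi$. In (6), take
$$v=\xi+s,\qquad u=\xi+s',\qquad b=1-\xi-s-s',\qquad s,s'>0,$$
and integrate with the weight $\omega(\xi)(\alpha-s-s')_+$. This weight is symmetric in $(s,s')$, and $u,v<b$ wherever it is positive. The integral is therefore nonpositive.

Write $q(z)=\frac12z_+^2$. Under the weight $(\alpha-s-s')_+$, the variables $s$, $s+s'$ and $ps+p's'$, with $p>p'>0$, have the respective densities
$$q(\alpha-z),\qquad z(\alpha-z)_+,\qquad\frac{q(\alpha-z/p)-q(\alpha-z/p')}{p-p'},\qquad z>0 .$$
Taking the terms of (6) in order, one obtains
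$$\int_0^2(m-U+E)\,\psi\le0,\tag{9}$$
where $m(1+\xi)=\omega(\xi)\alpha^3/6$ for $0<\xi<\frac14$, $m=0$ elsewhere, and
$$\begin{aligned}U(r)=\int_0^{1/4}\Big\{&q(r-\tfrac12-\xi)\mathsf 1_{r<1}+(1-\xi-r)_+(r-\tfrac12)_+\\&+\big[q(\tfrac r2)-q(r-\tfrac12+\xi)\big]_++\tfrac12(r-2\xi)_+(\tfrac12+\xi-r)_+\Big\}\,\omega(\xi)\,\mathrm d\xi,\\[4pt] E(r)=\frac12\int_0^{1/4}\Big\{&\big[q(\tfrac{r-1/2}3)-q(\tfrac{r-1+\xi}2)\big]_++\tfrac12\big[q(\tfrac{r-1/2-\xi}3)-q(r-\tfrac32+\xi)\big]_+\\&-\big[q(\tfrac{r-1-\xi}2)-q(r-\tfrac32)\big]_+\Big\}\,\omega(\xi)\,\mathrm d\xi .\end{aligned}$$

Let $A(r)=\frac32r-U(r)+E(r)$ on $(0,1)$, and $A=E$ on $(1,2)$, where $U$ vanishes. After the substitution $\xi=y^2$, each value of $A$ is the integral of a piecewise polynomial. This gives Table 1.

**Table 1.** Values of $10^4A(r_0+h)$, to within one unit. The entry at $r=1$ is the left limit; the right limit is $1042$.

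| $r_0\backslash h$ | .05 | .10 | .15 | .20 | .25 | .30 | .35 | .40 | .45 | .50 |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 292 | 358 | 378 | 423 | 539 | 764 | 1132 | 1689 | 2487 | 3594 |
| 0.5 | 2229 | 1244 | 702 | 589 | 895 | 1600 | 2592 | 3689 | 4622 | 4751 |
| 1 | 1217 | 1359 | 1462 | 1522 | 1537 | 1505 | 1426 | 1296 | 1106 | 847 |
| 1.5 | 559 | 306 | 93 | −72 | −181 | −224 | −211 | −155 | −75 | 0 |

**Lemma 4.** *Let $\bar A$ be the linear interpolant of Table 1. Then $A\ge\bar A-\epsilon$ on $(0.05,2)$, with $\epsilon$ as follows.*

| $r$ | $(0.05,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,1)$ | $(1,\frac32)$ | $(\frac32,1.9)$ | $(1.9,2)$ |
|---|---|---|---|---|---|---|
| $\epsilon$ | 0.007 | 0.014 | 0.007 | 0.0001 | 0.0024 | 0.021 |

*Moreover, $A\ge\nu$ on $(0,0.05]$.*

*Proof.* Derivatives are taken in the sense of distributions. If $A''\le M$ on a cell of length $1/20$, with $M\ge0$, then $A$ lies above its chord minus $M/3200$.

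On $(0,1)$, the integrand of $U$ has only convex corners, and that of $E$ has no corners. Adding the second derivatives of the quadratic pieces bounds $A''$ by $\frac74\omega_0$, $\frac{23}6\omega_0$ and $\frac{11}6\omega_0$ on the first three intervals.

On $(1,2)$, the integrand of $E$, including the factor $\frac12$, has two convex corners. They lie at $2-3\xi$ and $2-2\xi$, with slope jumps $\alpha/12$ and $\alpha/6$. Elsewhere its second derivative is at most $-\frac1{24}$ for $r<\frac32$, and at most $\frac38$ for $r>\frac32$. Consequently,
$$E''\le-\tfrac1{24}\omega_0+\tfrac1{72}\omega(\tfrac16)<0\quad\text{on }(1,\tfrac32),$$
$$E''\le\tfrac38\omega_0+\tfrac1{72}\omega(\tfrac1{30})+\tfrac1{24}\omega(\tfrac1{20})<7.3\quad\text{on }(\tfrac32,1.9).$$
On each of the last two cells, the positive part of $E''$ has mass at most $(\frac3{160}+\frac18)\omega_0<1.6$. The interpolation error there is at most $1.6/80$. Each value of $\epsilon$ also covers the rounding in Table 1.

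For $r\le0.05$, the bound $P\le43.25$ gives $A(r)\ge1.5r-1.4r^2-5.1(1-r)r^{3/2}$. This minorant is concave, vanishes at $0$, and exceeds $0.015$ at $0.02$ and at $0.05$. ∎

**Lemma 5.** *Let $\ell$ be the piecewise linear function with values $0.235$, $0.175$, $0.134$, $0.153$, $0.150$ at $1$, $1.05$, $1.1$, $1.2$, $1.25$. Then $d-m\le\ell$ on $(1,\frac54)$.*

*Proof.* With $r=1+\xi$,
$$\Big(\frac{d(r)}r\Big)'=-\frac{\xi^{-3/2}}{\pi\sqrt2}\,(1+\xi)^{-3}(1+\xi/2)^{-3/2}.$$
The product of the last two factors is completely monotone, so it exceeds its Taylor polynomial of degree five. Integrate this inequality, noting that the constant term in the expansion of $d(r)/r$ is $-\frac32$, and multiply by $r$. For $0<y\le\frac12$, this yields
$$y\,d(1+y^2)\le D(y):=\tfrac{\sqrt2}\pi\left(1+\tfrac{19}4y^2+\tfrac{27}{32}y^4+\tfrac13y^6\right)-\tfrac32y(1+y^2).$$
The terms omitted from the bracket total at most $y^8(-0.51+0.6y^2+4.4y^4)$, which is negative.

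It remains to check the sign of the piecewise polynomial
$$G(y)=y\,\ell(1+y^2)+\tfrac1{12}P(y)(\tfrac12-y^2)^3-D(y).$$
At $y=0,\frac1{40},\dots,\frac12$, the rounded values of $10^4G$ are
$$3.6,\ 15,\ 13,\ 7,\ 3.4,\ 5,\ 13,\ 24,\ 35,\ 43,\ 51,\ 48,\ 29,\ 9,\ 13,\ 11,\ 7,\ 6,\ 11,\ 6,\ 17 .$$
At the three corners they are $42$, $6$ and $12$. On each polynomial piece $G''\le3.5$, so $G$ falls below its chords by less than $2.8\times10^{-4}$. Hence $G>0$. ∎

## Appendix C. Proofs

**Proof of Theorem 1.** The main task is to show that $I(\psi)\ge0$.

*Step 1: combining the inequalities.* Let $\Delta=(d-\tau)\mathsf 1_{(2,\infty)}$, which vanishes beyond $8/3$. Inequality (1) with $k=2$ reads $\psi(3t)\le\psi(t)+2\psi(2t)$. It gives
$$\int_2^\infty\Delta\psi\le\int_0^2R\psi,\qquad R(r)=3\Delta(3r)+3\Delta(3r/2).\tag{10}$$

Integrating an inequality $\sum_jc_j\psi(jt)\le0$ against a weight $w(t)\ge0$ gives $\int\psi(r)\sum_j(c_j/j)\,w(r/j)\,\mathrm dr\le0$. Let $S(r)$ be the total of the sums $\sum_j(c_j/j)\,w(r/j)$ over the following three choices, so that $\int_0^2S\psi\le0$.

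| Inequality | Weight $w(t)$ | Support |
|---|---|---|
| (1) with $k=3$ | $2t-\frac56$ | $(\frac5{12},\frac49)$ |
| (1) with $k=4$ | $0.01$ | $(0.32,\frac4{11})$ |
| (5) | $2-20t$ | $(\frac1{11},\frac1{10})$ |

Together with Lemma 3, (9) and (10), this gives
$$I(\psi)\ge\int_0^2F\psi,\qquad F=A+(m-d)\mathsf 1_{(1,2)}-\nu-R+S.$$

*Step 2: the finite check.* By Lemmas 4 and 5, $F\ge0$ on $(0,0.05]$, and $F\ge F_*$ on $(0.05,2)$, where
$$F_*=\bar A-\epsilon-\ell\,\mathsf 1_{(1,5/4)}-d\,\mathsf 1_{(5/4,2)}-\nu-R+S.$$
Between consecutive breakpoints, $d$, $\nu$ and $R$ are convex and the other terms are affine. Thus $F_*$ is concave there, and it suffices to examine its one-sided limits at the breakpoints.

On $(0.05,1)$, these limits all exceed $0.01$, except for the values $0.0072$, $0.0038$, $0.0058$, $0.0055$, $0.0086$ at $r=0.05$, $0.1$, $0.15$, $\frac4{11}$, $\frac5{11}$. Hence $F\ge0$ on $(0,1)$.

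For $1<r<2$, the same concavity argument applies to
$$H(r)=8F_*(r)+F_*(r/2)+\tfrac18F_*(r/4).$$
Table 2 lists all its breakpoints and shows that $H>0$.

**Table 2.** The smaller one-sided limit of $10^3H$, to within one unit.

| $r$ | $10^3H$ | $r$ | $10^3H$ | $r$ | $10^3H$ |
|---|---|---|---|---|---|
| 1 | 18 | 1.35 | 178 | 5/3 | 14 |
| 1.05 | 174 | 15/11 | 12 | 1.7 | 22 |
| 12/11 | 7 | 1.4 | 120 | 1.75 | 77 |
| 1.1 | 13 | 1.45 | 202 | 16/9 | 8 |
| 1.15 | 27 | 16/11 | 52 | 1.8 | 23 |
| 1.2 | 6 | 1.5 | 96 | 20/11 | 53 |
| 1.25 | 16 | 1.55 | 60 | 1.85 | 126 |
| 1.28 | 55 | 1.6 | 34 | 1.9 | 76 |
| 1.3 | 62 | 18/11 | 8 | 1.92 | 107 |
| 4/3 | 34 | 1.65 | 28 | 1.95 | 156 |
| | | | | 2 | 226 |

*Step 3: conclusion.* Since $F\ge0$ on $(0,1)$, the inequalities $\psi(r/2)\ge\psi(r)/4$ and $\psi(r/4)\ge\psi(r)/16$, together with (7), give
$$\int_0^2F\psi\ge\int_1^2\Big[F(r)+\tfrac18F(r/2)+\tfrac1{64}F(r/4)\Big]\psi(r)\,\mathrm dr\ge\tfrac18\int_1^2H\psi\ge0 .$$
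By Proposition 1, some $\{-1,1\}$-valued field has non-centered covariance $C_1$.

The laws on $\{-1,1\}^{\mathbb R}$ that have this covariance and are invariant under a global change of sign form a nonempty compact convex set. The Markov–Kakutani theorem provides a translation-invariant element, which is the law of a zero-mean field $Y$.

For $|h|\le1$, one has $\mathbb P\{Y(0)\ne Y(h)\}\le\frac{3\pi}8|h|$. The number of sign changes along the dyadic points of a bounded interval therefore has a finite mean. Taking right limits along the dyadic points gives the required modification of $Y$. ∎

**Proof of Theorem 2.** *Necessity.* Clearly $c\ge0$. Let $Z$ be an indicator field with constant mean and variogram $g$, and take $n$ points at mutual distances at least $a$. Then
$$0\le\mathbb E\Big\{\Big[\sum_k(2Z(x_k)-1)\Big]^2\Big\}=n+n(n-1)(1-4c).$$
Letting $n\to\infty$ gives $c\le\frac14$.

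*Sufficiency.* Let $Y$ be the field of Theorem 1, and let $\Theta$ be an independent uniform unit vector. The closure of
$$\{x\in\mathbb R^2:Y(\langle x,\Theta\rangle/a)=1\}$$
is a stationary isotropic union of parallel strips with area fraction $\frac12$. By Proposition 2, its indicator has covariance $\frac14\operatorname{sph}(|x-y|/a)$. For $c<\frac14$, use this set with probability $4c$ and the empty set otherwise. ∎

**Proof of Corollary 1.** Since $\varphi$ has a finite limit at infinity, the convex function $-\varphi'(\sqrt t)$ decreases to zero. It is therefore a positive mixture of the functions $\frac3{2a}(1-t/a^2)_+$, $a>0$. Integration gives $\varphi(r)=\int\operatorname{sph}(r/a)\,\mu(\mathrm da)$, and $\mu$ is a probability measure because $\varphi(0)=1$. It remains to draw the range from $\mu$ in the construction of Theorem 2. ∎
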